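\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{When Is Proportional Fairness Insensitive in Heavy Traffic?\\
A Curvature Criterion for Networks with Several Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
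We consider flow-level bandwidth sharing with Poisson arrivals, phase-type file sizes and convex, possibly nonlinear, capacity constraints. We assume that the critically loaded constraints are twice differentiable at the critical load, have linearly independent gradients, and involve only the routes on which these gradients are positive. We determine the heavy-traffic limit of the stationary flow counts under proportional fairness. It is given by a reflected diffusion whose drift contains an explicit vector field built from the curvatures of the constraints. \emph{The limiting distribution is insensitive to the file size distributions if and only if this field is a gradient.} In wired networks the field vanishes. In contrast, if every bottleneck has a route of its own and some route crosses two bottlenecks, insensitivity fails for almost every choice of curvatures. The failure can be large. In a network with two bottlenecks and $R$ routes, changing the file size distributions at fixed means changes the limiting mean number of flows by a factor of order $R$, the largest order possible. For weighted proportional fairness we obtain insensitive bounds, of which the bounds of Wang, Maguluri, Srikant and Ying are the zero-curvature case.
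\end{abstract}

\section{Introduction.}
In the connection-level model of Massouli\'e and Roberts \cite{MR}, files arrive at random on the routes of a network, and a sharing policy divides the capacity among the transfers in progress, called \emph{flows}. A policy is \emph{insensitive} if the stationary distribution of the numbers of flows depends on the file size distributions only through their means. Such a network can be dimensioned from its loads alone.

Proportional fairness \cite{Kelly} is rarely insensitive in this exact sense. It is nevertheless regarded as nearly insensitive, and heavy-traffic theorems are the main quantitative support for this view. Those theorems concern wired networks, whose capacity constraints are linear. Wireless constraints are typically curved, because of power control, interference or fading. In this paper we ask whether heavy-traffic insensitivity is a property of the policy or of the linear constraints.

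\subsection{Existing work.}
Bonald and Prouti\`ere \cite{BP} characterized insensitive allocations and showed that proportional fairness is one of them only on special topologies. Several results suggest that it is close to insensitive in general. Bonald et al.\ \cite{BMPV} compared it with the insensitive balanced fair policy in wired and wireless examples. For general convex capacity regions, Massouli\'e \cite{Mas} proved stability with phase-type file sizes and constructed an insensitive modification of the policy. Jonckheere and L\'opez \cite{JL} showed that in Markovian networks the policy and its modification have the same large deviations. Walton \cite{Wal} identified proportional fairness as the only possible large-state limit of maximum stable insensitive policies.

For wired networks with exponential file sizes, Kang et al.\ \cite{KKLW} and Ye and Yao \cite{YY} obtained reflected Brownian limits with product-form stationary distributions. Shah et al.\ \cite{STZ} justified the corresponding steady-state approximation. Vlasiou et al.\ \cite{VZZ} extended the diffusion limit to a dense class of phase-type distributions and showed that its stationary distribution is insensitive. Dai \cite{Dai} studied wireless regions with curved boundary pieces, with the critical load placed on a linear facet.

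The closest work is that of Wang, Maguluri, Srikant and Ying \cite{WMSY}, who used the drift method \cite{ES,MS}. They considered a full-rank wired network with $L$ links at utilization $1-\epsilon$, weights $\kappa_r$, and a dense class of phase-type distributions. They proved that the stationary flow counts satisfy
\begin{equation}\label{eq:wmsy}
L\kappa_{\min}+o(1)\le \epsilon\,\E\Bigl[\sum_r\kappa_r\overline N_r\Bigr]\le L\kappa_{\max}+o(1),
\end{equation}
and they established the interchange of limits for \cite{VZZ}. Their key estimate is that the state, which has size $1/\epsilon$, stays within $O(\epsilon^{-1/2})$ of a cone.

That estimate is our starting point. It suggests that the allocated rates fluctuate by about $\sqrt\epsilon$. Along a flat face such fluctuations cost nothing. Along a curved face they waste capacity of order $\epsilon$, which is the order of the entire spare capacity.

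\subsection{Our results.}
We assume Poisson arrivals and arbitrary phase-type file sizes. The $L$ critical constraints satisfy the regularity and rank conditions (A1)--(A3) of Section~\ref{sec:model}. From their gradients and Hessians and the critical load we define an explicit vector field $\gamma$ on $(0,\infty)^L$, the \emph{curvature field}.

\begin{enumerate}[leftmargin=2em]
\item \emph{Limit} (Theorem~\ref{thm:limit}). Under proportional fairness, the scaled stationary flow counts converge, together with their moments. The limit is a linear image of a reflected diffusion with the additional drift $\gamma$.
\item \emph{Bounds} (Theorem~\ref{thm:bounds}). For arbitrary weights, \eqref{eq:wmsy} holds with $L$ replaced by two geometric constants in $[L,(L+R)/2]$, where $R$ is the number of routes.
\item \emph{Criterion} (Theorem~\ref{thm:criterion}). With equal weights, the limiting distribution is insensitive if and only if $\gamma$ is a gradient, and it then has an explicit density. For each topology, the criterion either holds for all curvatures or fails for almost all of them (Corollary~\ref{cor:generic}).
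\item \emph{Size of the failure} (Theorem~\ref{thm:large}). In an equal-weight network with two bottlenecks, $\epsilon\E[\sum_r\overline N_r]$ has a limit below $5$ for one choice of file size distributions, and above $R/125$ for another choice with the same means.
\end{enumerate}

For example, the network with constraints $\Lambda_1+\Lambda_3\le1$ and $\Lambda_2+\Lambda_3\le1$ on the route rates is insensitive at every stable load \cite{BP}. Replace its first link by two Gaussian channels with a common power budget, $e^{\Lambda_1}+e^{\Lambda_3}\le\text{const}$. At any positive load that saturates both links, the new network is sensitive even in the heavy-traffic limit.

\subsection{Our techniques.}
As in \cite{WMSY}, we prove state-space collapse with an inner product adapted to the file size distributions. Theirs is defined by a matrix integral, inspired by \cite{PTFA}. We show that a \emph{diagonal} inner product has the required properties for every phase-type distribution.

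We then compute the mean capacity lost to the fluctuations around the cone. Their dynamics depend on the file size distributions. With equal weights, however, an identity of fluctuation--dissipation type shows that the mean loss is $\epsilon\gamma$ for all of them. We justify the averaging by a perturbed test function \cite{Kushner}. Drifts produced by fast fluctuations are known in other settings, such as diffusions forced onto a manifold \cite{Katz} and polling systems \cite{CPR}.

In the equal-weight limit, the file sizes only set the relative speeds at which the link prices move. These speeds do not affect the stationary distribution when the drift is a gradient. To prove the converse, we make one direction infinitely faster than the others.

\subsection{Organization.}
Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} divides the proof of the limit theorem into four steps. Section~\ref{sec:proofs} carries them out and proves the bounds. Section~\ref{sec:sens} proves the results on insensitivity, and Section~\ref{sec:concl} concludes.

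\section{System model.}\label{sec:model}

\paragraph{Basic notation.}
We write $x\cdot x'$ and $|x|$ for the Euclidean inner product and norm, and $\one$ for a vector of ones. The letters $c$ and $C$ denote positive constants that depend on neither the state nor $\epsilon$.

Let a symmetric matrix $H$ be positive definite on a subspace $\cT$, and let the columns of $Z$ be a basis of $\cT$. The \emph{restricted inverse} of $H$ is $H_{\cT}^{-1}=Z(Z^\top HZ)^{-1}Z^\top$, or $0$ if $\cT=\{0\}$. Its range is $\cT$, the columns of $HH_{\cT}^{-1}-\mathrm{Id}$ are orthogonal to $\cT$, and
\begin{equation}\label{eq:variational}
w^\top H_{\cT}^{-1}w=\max_{z\in\cT}\,(2w\cdot z-z^\top Hz),\qquad \tr(HH_{\cT}^{-1})=\dim\cT .
\end{equation}

\paragraph{Bandwidth sharing.}
There are $R$ routes and a finite set $\mathcal L$ of constraints, which we call \emph{links}. The vector of total rates given to the routes must lie in the bounded set
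\[
\mathcal C=\{\Lambda\in\R_+^R: g_\ell(\Lambda)\le0\text{ for all }\ell\in\mathcal L\}.
\]
Each $g_\ell:\R^R\to\R$ is convex and nondecreasing in every coordinate, and $g_\ell(0)<0$. In a wired network the $g_\ell$ are affine.

\paragraph{Weighted proportionally fair policy.}
Fix weights $\kappa_r>0$, with smallest value $\kappa_{\min}$ and largest value $\kappa_{\max}$. When route $r$ has $N_r$ flows, the policy chooses $\Lambda\in\mathcal C$ to maximize $\sum_{r:N_r>0}\kappa_rN_r\log\Lambda_r$, with $\Lambda_r=0$ if $N_r=0$. The flows on route $r$ share $\Lambda_r$ equally. \emph{Proportional fairness} is the case $\kappa_r\equiv1$.

\paragraph{Arrivals and service.}
Flows arrive according to independent Poisson processes of rates $(1-\epsilon)\lambda_r$. File sizes are independent, and those on route $r$ are distributed as a phase-type variable $\mathsf F_r$. Put
\[
\rho_r=\lambda_r\E[\mathsf F_r]>0,\qquad \sigma_r=\tfrac12\lambda_r\E[\mathsf F_r^2].
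\]
We index the phases of all routes by $k$. A quantity indexed by routes, such as $\kappa$, takes at phase $k$ its value on the route of $k$. Let $B$ be the matrix that sums a vector over the phases of each route.

Let $S$ be the block-diagonal matrix of the subgenerators of the $\mathsf F_r$. Let $\alpha_k$ be $\lambda_r$ times the probability that a file on the route $r$ of $k$ starts in phase $k$. The loads of the phases and the mean residual file sizes are
\[
\varrho=(-S^\top)^{-1}\alpha,\qquad m=(-S)^{-1}\one .
\]
We discard phases that are never visited, so $\varrho>0$. Note that $B\varrho=\rho$.

\paragraph{Flow count process.}
The vector $n$ of flow counts by phase is an irreducible Markov chain with bounded rates and bounded jumps, and $N=Bn$. Phase $k$ of route $r$ receives the total rate $u_k=n_k\Lambda_r/N_r$, with $u_k=0$ if $N_r=0$. A flow enters phase $k$ at rate $(1-\epsilon)\alpha_k$, moves from $k$ to $j$ at rate $u_kS_{kj}$, and leaves from $k$ at rate $u_k(-S\one)_k$. We write $\Delta$ for the generator, $\E$ for stationary expectation, and $\overline N$ for the stationary vector of route counts.

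\paragraph{Heavy-traffic regime.}
We let $\epsilon\to0^+$. The links $1,\dots,L$, with $L\ge1$, are \emph{critical}: $g_\ell(\rho)=0$. All other links have $g_\ell(\rho)<0$. We assume the following for the critical links.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item There are a vector $a_\ell$ and a symmetric matrix $K_\ell$ such that
\[
g_\ell(\rho+z)=a_\ell\cdot z+\tfrac12z^\top K_\ell z+o(|z|^2).
\]
\item If $a_{\ell r}=0$, then $g_\ell$ does not depend on $\Lambda_r$.
\item The $L\times R$ matrix $A$ with rows $a_\ell^\top$ has rank $L$.
\end{enumerate}
Monotonicity and convexity give $a_\ell\ge0$, $K_\ell\succeq0$ and $a_\ell\cdot\rho\ge-g_\ell(0)>0$. We rescale $g_\ell$ so that $a_\ell\cdot\rho=1$. Route $r$ \emph{uses} the critical link $\ell$ if $a_{\ell r}>0$. A route is \emph{heavy} if it uses some critical link, and \emph{light} otherwise.

\paragraph{Curvature field.}
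Let $\cO=(0,\infty)^L$, and define
\[
\cT=\{z\in\R^R:Az=0,\ z_r=0\text{ for all light }r\},\qquad D_\ell=\diag(a_{\ell r}/\rho_r)_r,
\]
\[
K(y)=\sum_{\ell\le L}y_\ell K_\ell,\qquad H(y)=\sum_{\ell\le L}y_\ell(D_\ell+K_\ell).
\]
For $y\in\cO$ the matrix $H(y)$ is positive definite on $\cT$. The curvature field is
\begin{equation}\label{eq:gamma}
\gamma_\ell(y)=\tfrac12\tr\bigl(K_\ell\,H(y)_{\cT}^{-1}\bigr),\qquad y\in\cO .
\end{equation}
It is determined by the constraints and $\rho$. It is smooth, nonnegative and homogeneous of degree $-1$. Since $K(y)\preceq H(y)$, \eqref{eq:variational} gives
\begin{equation}\label{eq:gammabound}
0\le y\cdot\gamma(y)\le (R-L)/2 .
\end{equation}

\section{Main results.}\label{sec:main}
All results concern the model of Section~\ref{sec:model}, with phase-type file sizes and assumptions (A1)--(A3).

\subsection{Heavy-traffic limit.}
Define the positive definite matrices
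\[
\Sigma=A\diag(\sigma_r)A^\top,\qquad G=A\diag(\sigma_r/\kappa_r)A^\top .
\]
For a continuous map $b:\cO\to\R_+^L$, set to zero on $\partial\cO$, consider the equation
\begin{equation}\label{eq:sde}
G\bigl(Y(t)-Y(0)\bigr)=I(t)-t\one+M(t),\qquad I(t)=\int_0^tb(Y(s))\,ds+J(t).
\end{equation}
A \emph{solution} consists of continuous adapted processes on some filtered space, with the following properties. The process $Y$ takes values in $\R_+^L$, and the integral is finite. The process $M$ is a Brownian motion for the filtration, with covariance $2\Sigma t$. Each $J_\ell$ starts at $0$, is nondecreasing, and increases only when $Y_\ell=0$. A solution is \emph{stationary} if $Y$ is a stationary process. One may think of $Y_\ell$ as the scaled price of link $\ell$.

\begin{theorem}[Heavy-Traffic Limit]\label{thm:limit}
For small $\epsilon$ the flow count process is positive recurrent, and every moment of $\epsilon\overline N$ is bounded in $\epsilon$.
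\begin{enumerate}[label=(\roman*)]
\item For arbitrary weights there is a smooth map $b$ with $\kappa_{\min}\gamma\le b\le\kappa_{\max}\gamma$ and the following property. The stationary processes $\epsilon N(\cdot/\epsilon^2)$ are tight as $\epsilon\to0^+$, and every limit point has the form $(\rho_r(A^\top Y)_r/\kappa_r)_r$ for a stationary solution $Y$ of \eqref{eq:sde}.
\item Under proportional fairness, $b=\gamma$ and $G=\Sigma$, and the stationary solution $Y$ is unique in law. Consequently
\[
\epsilon\overline N\Rightarrow\diag(\rho)A^\top Y(0),
\]
and all moments converge.
\end{enumerate}
\end{theorem}

\subsection{Bounds on flow counts.}
Let $d_-$ and $d_+$ be the infimum and supremum of $y\cdot\gamma(y)$ over $\cO$. They do not depend on the weights or on the shapes of the file size distributions.

\begin{theorem}[Insensitive Bounds]\label{thm:bounds}
For arbitrary weights, as $\epsilon\to0^+$,
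\[
\kappa_{\min}(L+d_-)+o(1)\le\epsilon\,\E\Bigl[\sum_r\kappa_r\overline N_r\Bigr]\le\kappa_{\max}(L+d_+)+o(1).
\]
\end{theorem}
In a wired network $d_\pm=0$, which gives \eqref{eq:wmsy} for all phase-type distributions.

\subsection{Insensitivity.}
We now consider proportional fairness, and fix the constraints, the rates $\lambda_r$ and the mean file sizes. We call the network \emph{heavy-traffic insensitive} if the limiting distribution of $\epsilon\overline N$ is the same for all phase-type distributions with these means.

\begin{theorem}[Criterion for Insensitivity]\label{thm:criterion}
Under proportional fairness, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The network is heavy-traffic insensitive.
\item The limiting distribution of $\epsilon\overline N$ is the same for all file size distributions that have the given means and are mixtures of two exponentials.
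\item $\gamma=\nabla\Psi$ for some function $\Psi$ on $\cO$.
\item For every $y\in\cO$, the matrix $\tau_{\ell j}(y)=\tr\bigl(K_\ell H(y)_{\cT}^{-1}D_jH(y)_{\cT}^{-1}\bigr)$ is symmetric.
\end{enumerate}
When they hold, $Y(0)$ has density proportional to $\exp(\Psi(y)-\one\cdot y)$.
\end{theorem}

Call a route a \emph{bridge} if it uses at least two critical links and its column of $A$ lies in the span of the other columns. If each critical link has a route that uses no other critical link, then every route through two critical links is a bridge.

Call a critical link $\ell$ \emph{flat} if $K_\ell=0$. Call it \emph{strictly curved} if $z^\top K_\ell z>0$ whenever $a_\ell\cdot z=0$ and $z_r\ne0$ for some route $r$ that uses $\ell$.

\begin{corollary}\label{cor:generic}
Under proportional fairness the following hold.
\begin{enumerate}[label=(\alph*)]
\item If all critical links are flat, or if there is no bridge, then the network is heavy-traffic insensitive and the $Y_\ell(0)$ are independent gamma variables.
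\item If some bridge uses both a flat link and a strictly curved link, then the network is not heavy-traffic insensitive.
\item Fix $A$ and $\rho$, and suppose that there is a bridge. Let each $K_\ell$ range over the positive semidefinite matrices supported on the routes that use $\ell$. Then heavy-traffic insensitivity fails for Lebesgue-almost every $(K_1,\dots,K_L)$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:bounds}, when $L=2$ the limit of $\epsilon\E[\sum_r\overline N_r]$ lies in $[2,(R+2)/2]$. Up to constant factors, a single network can reach both ends of this range.

\begin{theorem}[Sensitivity of Order $R$]\label{thm:large}
For every $R\ge8$ there is a network with $R$ routes and two links, both critical and satisfying (A1)--(A3), with the following property. There are two choices of file size distributions, with the same means and the same arrival rates, for which proportional fairness gives, respectively,
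\[
\lim_{\epsilon\to0^+}\epsilon\,\E\Bigl[\sum_r\overline N_r\Bigr]<5
\qquad\text{and}\qquad
\lim_{\epsilon\to0^+}\epsilon\,\E\Bigl[\sum_r\overline N_r\Bigr]>\frac R{125}.
\]
All the distributions are mixtures of two exponentials.
\end{theorem}
By Little's law, the mean transfer times differ by the same factor.

\section{Proof outline of Theorem~\ref{thm:limit}.}\label{sec:outline}
Put
\[
v=u-\varrho,\qquad \zeta=Bv=\Lambda-\rho,\qquad U=-A\zeta .
\]
These are bounded functions of the state, and $U_\ell\ge-g_\ell(\Lambda)\ge0$ by convexity. The quantity $U_\ell$ is the capacity that link $\ell$ loses relative to its tangent hyperplane. On a curved link it can be positive even when the link is saturated.

Summing over the possible jumps $\delta$ of $n$, we find
\begin{equation}\label{eq:jumps}
\sum_\delta\mathrm{rate}(\delta)\,\delta=S^\top v-\epsilon\alpha,\qquad
\sum_\delta\mathrm{rate}(\delta)\,\delta\delta^\top=Q+Q'(v,\epsilon),
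\end{equation}
where $Q=-\diag(\varrho)S-S^\top\diag(\varrho)$. Both $Q$ and $Q'$ are block diagonal. Each block of $Q'$ is a linear function of $\epsilon$ and of the entries of $v$ on that route. We have $Q\succeq0$, since $Q$ is the second sum evaluated at $u=\varrho$ and $\epsilon=0$. The restrictions of $m$ and $Q$ to route $r$ satisfy
\begin{equation}\label{eq:mQm}
m_r^\top Q_rm_r=2\varrho_r\cdot m_r=2\sigma_r .
\end{equation}

We use the following inner product on the state space, with norm $\|\cdot\|$, and the following map from route vectors to phase vectors:
\[
\langle x,x'\rangle=\sum_k\frac{\kappa_km_k}{\varrho_k}\,x_kx'_k,\qquad
\iota=PB^\top,\quad P=\diag(\varrho_k/\kappa_k).
\]
The next two properties correspond to (P1') and (P2') in \cite{WMSY}. They hold for every phase vector $v$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3.5em]
\item $\langle\iota q,S^\top v\rangle=-q\cdot Bv$ for all $q\in\R^R$.
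\item $\langle\diag(q_k/\kappa_k)v,S^\top v\rangle\le-\frac12\sum_kq_kv_k^2/\varrho_k$ for all $q\in\R_+^R$.
\end{enumerate}

The vectors $\iota a_\ell$ have Gram matrix $G$. The \emph{workload} of link $\ell$ is $W_\ell=\langle\iota a_\ell,n\rangle$. Since $\alpha=-S^\top\varrho$, property (P1) gives $\langle\iota a_\ell,\alpha\rangle=1$ and
\begin{equation}\label{eq:W}
\Delta W=U-\epsilon\one .
\end{equation}
Let $\iota A^\top y$, with $y=y(n)\in\R_+^L$, be the projection of $n$ onto the cone $\iota A^\top\R_+^L$ in this inner product. Put $n_\perp=n-\iota A^\top y$ and $V=\|n_\perp\|^2$.

\medskip\noindent\textsc{Step 1.} We show that the state is close to the cone.

\begin{lemma}[State-Space Collapse]\label{lem:ssc}
For small $\epsilon$ the chain is positive recurrent. For every integer $j\ge1$, $\E|n|^j=O(\epsilon^{-j})$ and $\E V^j=O(\epsilon^{-j})$. Moreover,
\begin{equation}\label{eq:DV}
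\Delta V\le-y\cdot U+C(1+\epsilon^2|n|).
\end{equation}
\end{lemma}

\noindent\textsc{Step 2.} We show that, while all prices are large, $U_\ell/\epsilon$ differs from $b_\ell(\epsilon y)$ essentially by a drift. A drift averages to zero over time.

\begin{lemma}[Mean Loss of Capacity]\label{lem:avg}
There is a smooth map $b$ with $\kappa_{\min}\gamma\le b\le\kappa_{\max}\gamma$ for which the following holds. For each $\ell\le L$ and $f\in C_c^\infty(\cO)$ there is a function $h=h_\epsilon$ of the state such that $|h|\le CV$, the jumps of $h$ are at most $C(1+\sqrt V+\epsilon V)$ in absolute value, and
\[
\E\,\bigl|\Delta h-f(\epsilon y)\bigl(b_\ell(\epsilon y)-U_\ell/\epsilon\bigr)\bigr|\to0 .
\]
\end{lemma}

\noindent\textsc{Step 3.} We pass to the limit, using a variant of the invariance principle of Williams \cite{Wil}. For processes, $o_p(1)$ denotes a term that tends to zero in probability, uniformly over bounded sets of times.

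\begin{lemma}[Passage to the Limit]\label{lem:limit}
Let $(Y^i,I^i,M^i)$, $i\ge1$, be adapted c\`adl\`ag processes. Suppose that $Y^i\ge0$ is stationary, $I^i$ is continuous and nondecreasing, $M^i$ is a martingale, and $I^i(0)=M^i(0)=0$. Suppose also that, as $i\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item $Y^i(0)$ is tight, $\sup_i\E|M^i(t)|^2<\infty$ for each $t$, and $M^i$ converges in law to a Brownian motion with covariance $2\Sigma t$;
\item $G(Y^i(t)-Y^i(0))=I^i(t)-t\one+M^i(t)+o_p(1)$;
\item $\int_s^tY^i\cdot dI^i\le C(t-s)+o_p(1)$ for $s\le t$;
\item $\int_0^tf(Y^i)\bigl(dI^i_\ell-b_\ell(Y^i)\,ds\bigr)=o_p(1)$ for all $\ell$ and all $f\in C_c^\infty(\cO)$.
\end{enumerate}
Then the triples are tight, and every limit point is a stationary solution of \eqref{eq:sde}.
\end{lemma}

\noindent\textsc{Step 4.} We prove uniqueness. This needs an argument because $\gamma$ can be unbounded near $\partial\cO$ and need not be monotone.

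\begin{lemma}[Uniqueness]\label{lem:unique}
If $G=\Sigma$ and $b=\gamma$, then all stationary solutions $Y$ of \eqref{eq:sde} have the same law. The distribution of $Y(0)$ is carried by $\cO$ and has a smooth positive density there.
\end{lemma}

\section{Proofs of Theorems~\ref{thm:limit} and \ref{thm:bounds}.}\label{sec:proofs}

\subsection{Properties of the inner product.}
We have $\langle\iota q,x\rangle=\sum_kq_km_kx_k$ and $Sm=-\one$, which gives (P1). For (P2), fix a route and put $w_k=v_k/\varrho_k$ and $T_{jk}=\varrho_jS_{jk}m_k$ for its phases. The off-diagonal entries of $T$ are nonnegative. Its row sums are $-\varrho_j$, and its column sums are $-\alpha_km_k\le0$. Hence
\[
\sum_{j,k}T_{jk}w_jw_k\le\frac12\sum_{j,k}T_{jk}(w_j^2+w_k^2)\le-\frac12\sum_k\varrho_kw_k^2 .
\]
Multiplying by $q_r$ and summing over the routes gives (P2).

\subsection{Proof of Lemma~\ref{lem:ssc} (State-Space Collapse).}
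Slater's condition holds because $g_\ell(0)<0$. So at each state we may choose multipliers $p_\ell\ge0$ and subgradients $s_\ell\in\partial g_\ell(\Lambda)$, for $\ell\in\mathcal L$, such that
\[
p_\ell g_\ell(\Lambda)=0,\qquad \kappa_rN_r=q_r\Lambda_r,\qquad\text{where } q=\sum_{\ell\in\mathcal L}p_\ell s_\ell .
\]
The $s_\ell$ are nonnegative and uniformly bounded. Since $\kappa_kn_k=q_ku_k$ for every phase,
\begin{equation}\label{eq:n}
n=\iota q+\diag(q_k/\kappa_k)\,v .
\end{equation}
Let $\bar p$ be the sum of the multipliers of the noncritical links.

\begin{claim}\label{cl:mult}
\begin{enumerate}[label=(\alph*)]
\item $\sum_{\ell\in\mathcal L}p_\ell\le C|n|$.
\item $p_\ell s_\ell\cdot\zeta\ge0$ for every link, and $q\cdot\zeta\ge c\bigl(\bar p+\sum_{\ell\le L}p_\ell|s_\ell-a_\ell|^2\bigr)$.
\item For $\ell\le L$, $s_\ell=a_\ell+K_\ell\zeta+o(|\zeta|)$ as $\zeta\to0$, uniformly in the choice of $s_\ell$.
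\end{enumerate}
\end{claim}

\begin{proof}
If $p_\ell>0$, then $g_\ell(\Lambda)=0$, and the subgradient inequality reads
\begin{equation}\label{eq:subgrad}
s_\ell\cdot(\zeta-w)\ge-g_\ell(\rho+w)\qquad\text{for all }w .
\end{equation}
Taking $w=-\rho$ gives $s_\ell\cdot\Lambda\ge-g_\ell(0)>0$. Since $q\cdot\Lambda=\sum_r\kappa_rN_r$, this proves (a).

Taking $w=0$ gives $s_\ell\cdot\zeta\ge-g_\ell(\rho)$, which is a positive constant for a noncritical link. For a critical link, $g_\ell(\rho+w)\le a_\ell\cdot w+C|w|^2$ when $|w|\le1$. With $C$ large and $w=(s_\ell-a_\ell)/(2C)$, inequality \eqref{eq:subgrad} gives $s_\ell\cdot\zeta\ge|s_\ell-a_\ell|^2/(4C)$. This proves (b).

For (c), note that $s_\ell=a_\ell$ if $\zeta=0$. Otherwise fix $\eta\in(0,1)$ and let $|w|=\eta|\zeta|$. By (A1),
\[
s_\ell\cdot w\le g_\ell(\Lambda+w)-g_\ell(\Lambda)\le(a_\ell+K_\ell\zeta)\cdot w+C\eta^2|\zeta|^2+o(|\zeta|^2).
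\]
Thus $|s_\ell-a_\ell-K_\ell\zeta|\le C\eta|\zeta|+o(|\zeta|)/\eta$, and $\eta$ is arbitrary.
\end{proof}

Define $\cD_0=-\langle n,S^\top v\rangle$ and $\cD=-\langle n_\perp,S^\top v\rangle$. By \eqref{eq:n}, (P1) and (P2),
\begin{equation}\label{eq:D}
\cD=\cD_0+y\cdot U,\qquad \cD_0\ge q\cdot\zeta+\frac12\sum_k\frac{q_kv_k^2}{\varrho_k}\ge0 .
\end{equation}
The point $\iota\sum_{\ell\le L}p_\ell a_\ell$ lies in the cone. So \eqref{eq:n} and Claim~\ref{cl:mult} give
\begin{equation}\label{eq:coercive}
V\le C\Bigl(\sum_kq_k^2v_k^2+\sum_{\ell\le L}p_\ell^2|s_\ell-a_\ell|^2+\bar p^2\Bigr)\le C|n|\,\cD_0,
\qquad \bar p\le C\cD_0 .
\end{equation}
In particular, for any constant $C_1$,
\begin{equation}\label{eq:young}
C_1\epsilon\sqrt V\le\cD_0+C\epsilon^2|n| .
\end{equation}

We first bound $n$. We have $\langle n,\alpha\rangle\ge\one\cdot y-C\sqrt V\ge c\|n\|-C\sqrt V$. By \eqref{eq:jumps} and \eqref{eq:young}, for small $\epsilon$,
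\[
\Delta\|n\|^2\le-2\cD_0-2\epsilon\langle n,\alpha\rangle+C\le C-c\epsilon\|n\| .
\]
Since the jumps are bounded, it follows that for each $j\ge1$,
\[
\Delta\|n\|^{2j}\le C(1+\|n\|^{2j-2})-c\epsilon\|n\|^{2j-1}\le C\epsilon^{-(2j-2)}-\tfrac c2\epsilon\|n\|^{2j-1}.
\]
The Foster--Lyapunov criterion and its moment bound \cite{MT} give positive recurrence and $\E\|n\|^{2j-1}=O(\epsilon^{-(2j-1)})$. Hence every function of polynomial growth has zero mean drift.

We next bound $V$. For a jump $\delta$ we have $V(n+\delta)\le\|n_\perp+\delta\|^2$. With $\chi=1+\epsilon^2|n|$, this and \eqref{eq:young} give
\begin{equation}\label{eq:DV2}
\Delta V\le-2\cD+C\epsilon\sqrt V+C\le-\cD+C\chi .
\end{equation}
This proves \eqref{eq:DV}. It also shows that $\E\cD=O(1)$, and hence $\E\bar p=O(1)$.

The jumps of $V$ are at most $C(1+\sqrt V)$ in absolute value, so
\[
\Delta V^j\le-jV^{j-1}\cD+C\chi(1+V)^{j-1}.
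\]
Taking expectations and using \eqref{eq:coercive}, we get $\E[V^j/(1+|n|)]\le C\,\E[\chi(1+V)^{j-1}]$. For any $\eta>0$, Young's inequality gives
\[
\chi(1+V)^{j-1}\le\eta\,\frac{V^j}{1+|n|}+C_\eta\,\chi^j(1+|n|)^{j-1}.
\]
Choosing $\eta$ small, we conclude that $\E[\chi(1+V)^{j-1}]=O(\epsilon^{-(j-1)})$ for every $j$. \qed

\subsection{Proof of Lemma~\ref{lem:avg} (Mean Loss of Capacity).}
The cone, the workloads and the critical constraints involve only heavy routes. In this subsection we delete the light routes from all vectors and matrices. The scalars $V$, $\cD$ and $\bar p$ keep their original meanings.

\paragraph{Definition of $b$.}
Let $\cS=\iota A^\top\R^L$. Let $\cS^\perp$ be its orthogonal complement for $\langle\cdot,\cdot\rangle$, and let $\Pi$ be the orthogonal projection onto $\cS^\perp$. Let $\cV=\ker(AB)$. The spaces $\cV$ and $\cS^\perp$ have the same dimension, and $S^\top\cV\subseteq\cS^\perp$ by (P1). Define
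\[
\widetilde H(y)=\diag\bigl((A^\top y)_k/\varrho_k\bigr)+B^\top K(y)B,\qquad F(y)=P\widetilde H(y).
\]
Thus $F(y)w=\diag((A^\top y)_k/\kappa_k)w+\iota K(y)Bw$. For $y\in\cO$ and $0\ne w\in\cV$, (P1) and (P2) give
\begin{equation}\label{eq:stable}
\langle\Pi F(y)w,S^\top w\rangle=\langle F(y)w,S^\top w\rangle<0 .
\end{equation}
Hence $\Pi F(y):\cV\to\cS^\perp$ is invertible. Define the square matrix $\Phi(y)=(\Pi F(y)|_{\cV})^{-1}\Pi$.

The matrix $S^\top\Phi$ vanishes on $\cS$ and maps into $\cS^\perp$. By \eqref{eq:stable}, $\langle x,S^\top\Phi x\rangle<0$ for $0\ne x\in\cS^\perp$. Therefore $\Gamma_t=B\Phi e^{tS^\top\Phi}$ decays exponentially in $t$, locally uniformly in $y$, and so do its derivatives in $y$. Define the smooth functions
\begin{equation}\label{eq:b}
X_\ell(y)=\frac12\int_0^\infty\Gamma_t^\top K_\ell\Gamma_t\,dt,\qquad b_\ell(y)=\tr\bigl(X_\ell(y)Q\bigr).
\end{equation}
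The matrix $X_\ell$ is positive semidefinite, vanishes on $\cS$, and satisfies
\begin{equation}\label{eq:lyap}
X_\ell S^\top\Phi+\Phi^\top SX_\ell=-\tfrac12\Phi^\top B^\top K_\ell B\Phi .
\end{equation}

\paragraph{Comparison with $\gamma$.}
Let $Q_0=-PS-S^\top P$. Its blocks are $Q_r/\kappa_r$, so $\kappa_{\min}Q_0\preceq Q\preceq\kappa_{\max}Q_0$. The bounds on $b$ therefore follow from the next identity, in which the file size distributions cancel.

\begin{claim}\label{cl:fd}
$\tr(X_\ell(y)Q_0)=\gamma_\ell(y)$.
\end{claim}

\begin{proof}
Let $\Theta=\widetilde H(y)_{\cV}^{-1}$. Its range is $\cV$, so $\Phi F\Theta=\Theta$. The columns of $\widetilde H\Theta-\mathrm{Id}$ lie in the range of $B^\top A^\top$, which $P$ maps onto $\cS$. Hence $X_\ell F\Theta=X_\ell P$.

Multiply \eqref{eq:lyap} by the symmetric matrix $F\Theta F^\top$ and take traces. The left side becomes
\[
2\tr(X_\ell S^\top\Theta F^\top)=2\tr(X_\ell F\Theta S)=2\tr(X_\ell PS)=-\tr(X_\ell Q_0).
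\]
The right side becomes $-\frac12\tr(K_\ell B\Theta B^\top)$.

It remains to identify $B\Theta B^\top$. On route $r$, the minimum of $\sum_kw_k^2/\varrho_k$ subject to $\sum_kw_k=z_r$ is $z_r^2/\rho_r$. So the minimum of $w^\top\widetilde Hw$ subject to $Bw=z$ is $z^\top Hz$. Also, $w\in\cV$ if and only if $Bw\in\cT$. Now \eqref{eq:variational} gives $B\Theta B^\top=H(y)_{\cT}^{-1}$.
\end{proof}

\paragraph{The test function.}
Let $\hat y=G^{-1}W$, so that $x:=\Pi n=n-\iota A^\top\hat y$. Then $\|x\|^2\le V$. If either $y$ or $\hat y$ lies in $\cO$, the two coincide. Write $Y=\epsilon\hat y$ and define
\[
h(n)=f(Y)\,x^\top X_\ell(Y)\,x .
\]
Since $fX_\ell$ is smooth and compactly supported, $h$ satisfies the stated bounds on its size and jumps.

Both $x$ and $Y$ are linear in $n$, and $|\Delta Y|\le C\epsilon(|U|+\epsilon)$ by \eqref{eq:W}. A second-order expansion of $fX_\ell$, together with \eqref{eq:jumps} and $X_\ell\Pi=X_\ell$, gives
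\begin{equation}\label{eq:Dh}
\Delta h=f(Y)\bigl[2x^\top X_\ell(Y)S^\top v+b_\ell(Y)+O(|v|)\bigr]+O\bigl(\epsilon(|U|+\epsilon)V+\epsilon(1+\sqrt V)\bigr).
\end{equation}
By \eqref{eq:W}, $\E U=\epsilon\one$. Since $U$ is bounded and nonnegative, $\E|U|^2=O(\epsilon)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ssc}, the last term of \eqref{eq:Dh} is $O(\sqrt\epsilon)$ in $L^1$. Let $\mathcal E=\{Y\in\operatorname{supp}f\}$. It remains to prove that
\begin{equation}\label{eq:goal}
\E\Bigl[\bigl|2x^\top X_\ell(Y)S^\top v+U_\ell/\epsilon\bigr|+|v|\,;\ \mathcal E\Bigr]\to0 .
\end{equation}

\paragraph{Uniform integrability.}
We claim that on $\mathcal E$,
\begin{equation}\label{eq:pointwise}
|v|\le C\epsilon\sqrt V,\qquad |U|\le C\epsilon^2V .
\end{equation}
Fix a small constant $c_0$. If $\epsilon\sqrt V\ge c_0$, then \eqref{eq:pointwise} holds because $v$ and $U$ are bounded. Otherwise every heavy route has $N_r\ge c/\epsilon$, and hence $q_r\ge c/\epsilon$. Repeat the derivation of \eqref{eq:D}, summing over heavy routes only. By (A2) and Claim~\ref{cl:mult}(b), the restricted sum $q\cdot\zeta$ is at least $-C\bar p|v|$. Therefore
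\[
\frac c\epsilon|v|^2+y\cdot U\le C(\sqrt V+\bar p)|v| .
\]
Since $\bar p\le C\cD\le C\sqrt V$ and $\min_jy_j\ge c/\epsilon$, this proves \eqref{eq:pointwise}.

The integrand in \eqref{eq:goal} is thus at most $C(1+\epsilon V)$, which is bounded in $L^2$. The variables $\epsilon V$ and $\bar p$ are tight. So it suffices to show, for each fixed $\omega$, that the integrand tends to zero uniformly on $\mathcal E\cap\{\epsilon V\le\omega,\ \bar p\le\omega\}$.

\paragraph{Linearization.}
On this set $v=O(\sqrt\epsilon)$ and $x=O(\epsilon^{-1/2})$. The vector $p=(p_1,\dots,p_L)$ is $O(1/\epsilon)$ by Claim~\ref{cl:mult}(a). By \eqref{eq:n} and Claim~\ref{cl:mult}(c),
\begin{equation}\label{eq:lin}
n=\iota A^\top p+F(p)v+o(\epsilon^{-1/2}).
\end{equation}
Comparing this with $n=\iota A^\top y+x$ and using (A3), we get $p=y+O(\epsilon^{-1/2})$. So for small $\epsilon$ all critical multipliers are positive, and all critical links are saturated. Then (A1) gives
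\begin{equation}\label{eq:U}
U_j=\tfrac12\zeta^\top K_j\zeta+o(\epsilon),\qquad j\le L .
\end{equation}
In particular $ABv=O(\epsilon)$, so $v$ is within $O(\epsilon)$ of $\cV$.

Applying $\epsilon\Pi$ to \eqref{eq:lin} gives $\epsilon x=\Pi F(Y)v+o(\sqrt\epsilon)$. Hence $v=\epsilon\Phi(Y)x+o(\sqrt\epsilon)$. By \eqref{eq:lyap} and \eqref{eq:U},
\[
2x^\top X_\ell(Y)S^\top v=-\frac\epsilon2(B\Phi x)^\top K_\ell(B\Phi x)+o(1)=-\frac{\zeta^\top K_\ell\zeta}{2\epsilon}+o(1)=-\frac{U_\ell}\epsilon+o(1).
\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:limit} (Passage to the Limit).}
We omit the index $i$. Fix $s$ and put $\tilde I(t)=I(t)-I(s)$ for $t\ge s$. Let $\omega(s,t)=t-s+\sup_{s\le t'\le t}|M(t')-M(s)|$. By (b), and because $Y(s)\ge0$,
\[
\frac12\tilde I(t)^\top G^{-1}\tilde I(t)=\int_s^t(G^{-1}\tilde I)\cdot dI\le\int_s^tY\cdot dI+C\bigl(\omega(s,t)+o_p(1)\bigr)|\tilde I(t)| .
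\]
With (c), this gives $|\tilde I(t)|\le C(\sqrt{t-s}+\omega(s,t))+o_p(1)$. So the triples are tight and their limit points are continuous.

Consider a limit point $(Y,I,M)$. By Skorokhod's representation we may assume locally uniform convergence. Since $I$ is monotone, the Stieltjes integrals converge, and (b)--(d) hold in the limit without error terms. The process $Y$ is stationary. By uniform integrability, $M$ is a martingale for the filtration of the triple. Its covariation is $2\Sigma t$, so it is a Brownian motion for that filtration.

Each $Y_\ell$ is a continuous semimartingale whose quadratic variation is a positive multiple of $t$. By the occupation times formula \cite[Chapter~VI]{RY},
\begin{equation}\label{eq:null}
\{t:Y(t)\in\partial\cO\}\text{ has Lebesgue measure zero almost surely.}
\end{equation}
By (d), $dI_\ell=b_\ell(Y)\,dt$ on $\{Y\in\cO\}$. By (c), $Y_\ell\,dI_\ell\le C\,dt$, so $dI_\ell$ does not charge $\{Y\in\partial\cO,\ Y_\ell>0\}$. Thus $J_\ell=\int1_{\{Y_\ell=0\}}dI_\ell$ completes a solution of \eqref{eq:sde}. \qed

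\medskip
The same argument shows that \eqref{eq:null} holds for every solution of \eqref{eq:sde}.

\subsection{Proof of Lemma~\ref{lem:unique} (Uniqueness).}
Put $\Omega=\Sigma^{-1}$. Let $\cO'$ be the set of points of $\R_+^L$ with at most one zero coordinate.

\begin{claim}\label{cl:corner}
A solution with $Y(0)\in\cO$ stays in $\cO'$ almost surely.
\end{claim}

\begin{proof}
By \eqref{eq:null} there is a countable dense set of times $s$ at which $Y(s)\in\cO$ almost surely. Fix such an $s$, a rational $\eta>0$, and a set $\cZ$ of at least two critical links. Follow the process from time $s$ until some $Y_\ell$ with $\ell\notin\cZ$ is at most $\eta$. It suffices to show that $Y_{\cZ}\ne0$ throughout this interval. Indeed, any positive time at which the zero set of $Y$ is exactly $\cZ$ lies in one of these countably many intervals.

On the interval, \eqref{eq:gammabound} gives $dI_\ell\le(C/\eta)\,dt$ for $\ell\notin\cZ$. So $dY_{\cZ}$ is the sum of $\Omega_{\cZ\cZ}\,dI_{\cZ}$, a bounded drift, and the increment of a Brownian motion with covariance $2\Omega_{\cZ\cZ}t$. On any finite horizon, Girsanov's theorem removes the bounded drift by an equivalent change of measure.

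Let $\phi=Y_{\cZ}^\top(\Omega_{\cZ\cZ})^{-1}Y_{\cZ}$. Under the new measure, and before $\phi$ vanishes, It\^o's formula gives
\[
d\log\phi=\frac{2Y_{\cZ}\cdot dI_{\cZ}+(2|\cZ|-4)\,dt}{\phi}+d(\text{local martingale}).
\]
The first term is nonnegative. A continuous local martingale is a time-changed Brownian motion, so it cannot tend to $-\infty$. Hence $\phi$ does not vanish.
\end{proof}

\begin{claim}\label{cl:split}
There are constants $\beta_\ell\ge0$ such that each function $\gamma_\ell(y)-\beta_\ell/y_\ell$ extends to a locally Lipschitz function on $\cO'$.
\end{claim}

\begin{proof}
Write $H_\ell=D_\ell+K_\ell$, and let
\[
\cT_j=\{z\in\cT:H_\ell z=0\text{ for all }\ell\ne j\}.
\]
The matrix $H_j$ is positive definite on $\cT_j$. Let $\cT_j'$ be the $H_j$-orthogonal complement of $\cT_j$ in $\cT$. These two spaces are orthogonal for every $H(y)$, so
\[
H(y)_{\cT}^{-1}=y_j^{-1}(H_j)_{\cT_j}^{-1}+H(y)_{\cT_j'}^{-1}.
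\]
At a point whose only zero coordinate is $y_j$, the matrix $H(y)$ is still positive definite on $\cT_j'$. The last term is therefore smooth near that point. For $\ell\ne j$, $K_\ell$ vanishes on $\cT_j$, because $0\preceq K_\ell\preceq H_\ell$. The claim follows with $\beta_j=\frac12\tr(K_j(H_j)_{\cT_j}^{-1})$.
\end{proof}

We now use Tanaka's monotonicity argument \cite{Tanaka}. Let $Y$ and $Y'$ be solutions with the same $M$ and the same initial value in $\cO$. On a bounded time interval both paths lie in a compact subset of $\cO'$. Moreover, $(Y-Y')\cdot(dJ-dJ')\le0$, and $\beta_\ell/y_\ell$ is nonincreasing. By Claim~\ref{cl:split} and \eqref{eq:null},
\[
d\bigl[(Y-Y')^\top\Sigma(Y-Y')\bigr]\le C'|Y-Y'|^2\,dt
\]
for a finite random constant $C'$. Gronwall's inequality gives $Y=Y'$. By the Yamada--Watanabe theorem, in the general form of \cite{Kurtz}, pathwise uniqueness implies uniqueness in law. So the law of a solution is determined by its initial distribution, provided that distribution is carried by $\cO$.

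Let $Y$ be a stationary solution with marginal distribution $\pi$. By \eqref{eq:null}, $\pi(\cO)=1$. It\^o's formula gives
\[
\dv\bigl(\Omega(\nabla\pi-(\gamma-\one)\pi)\bigr)=0\quad\text{in }\cO
\]
in the sense of distributions. By elliptic regularity and Harnack's inequality, $\pi$ has a smooth positive density on $\cO$.

Let $Y'$ be a second stationary solution, with marginal $\pi'$, and put $\psi=\pi'/\pi$. Reweighting the first solution by $\psi(Y(0))$ gives a solution with initial distribution $\pi'$, which must have the law of $Y'$. Its marginal at time $t$ is $\pi'$, so
\[
\E[\psi(Y(0))\mid Y(t)]=\psi(Y(t)).
\]
The variables $\psi(Y(0))$ and $\psi(Y(t))$ have the same distribution. The equality case of Jensen's inequality for the square root shows that they are equal almost surely. So $\psi(Y)$ has zero quadratic variation until $Y$ leaves $\cO$, which forces $\nabla\psi(Y(0))=0$ almost surely. Hence $\psi\equiv1$, and $Y$ and $Y'$ have the same law. \qed

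\subsection{Proof of Theorem~\ref{thm:limit} (Heavy-Traffic Limit).}
Positive recurrence and the moment bounds are in Lemma~\ref{lem:ssc}. Run the chain in stationarity and put
\[
Y^\epsilon(t)=\epsilon\,y(n(t/\epsilon^2)),\qquad I^\epsilon(t)=\epsilon\int_0^{t/\epsilon^2}U\,ds .
\]
Let $M^\epsilon(t)$ be $\epsilon$ times the martingale part of $W$ at time $t/\epsilon^2$. We check the conditions of Lemma~\ref{lem:limit}.

(a) Tightness of $Y^\epsilon(0)$ follows from Lemma~\ref{lem:ssc}. The jumps of $M^\epsilon$ are $O(\epsilon)$, and $\E|M^\epsilon(t)|^2\le Ct$. By \eqref{eq:jumps} and \eqref{eq:mQm}, its predictable covariation is $2\Sigma t+O(\epsilon t)$ plus a linear function of $\epsilon^2\int_0^{t/\epsilon^2}v\,ds$. This integral tends to zero in probability, by Dynkin's formula for $\epsilon^2n$ and the invertibility of $S$. The martingale central limit theorem \cite[Theorem~7.1.4]{EK} gives the convergence of $M^\epsilon$.

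(b) Over a unit time interval, $\sqrt V$ changes by at most a constant times the number of jumps. That number is dominated by a Poisson variable with bounded mean. Summing over unit intervals, we get for each $t$
\begin{equation}\label{eq:sup}
\E\sup_{s\le t/\epsilon^2}\bigl(\epsilon^2V(n(s))\bigr)^3\le C\epsilon^{-2}\epsilon^6(1+\E V^3)=O(\epsilon).
\end{equation}
Since $|W-Gy|\le C\sqrt V$, condition (b) follows from \eqref{eq:W}.

(c), (d) Let $\phi$ be either $V$ or the function $h$ of Lemma~\ref{lem:avg}. By the bound on its jumps, the martingale part of $\phi$ at time $t/\epsilon^2$ has second moment $O(\epsilon^{-3})$. Dynkin's formula, Doob's inequality and \eqref{eq:sup} give
\[
\epsilon^2\int_0^{t/\epsilon^2}\Delta\phi\,ds=o_p(1).
\]
For $\phi=V$, this and \eqref{eq:DV} give (c), because $\epsilon^2\E|n|\to0$. For $\phi=h$, this and Lemma~\ref{lem:avg} give (d).

Finally, \eqref{eq:sup} gives $\epsilon N_r(t/\epsilon^2)=\rho_r(A^\top Y^\epsilon(t))_r/\kappa_r+o_p(1)$. Part (i) now follows from Lemma~\ref{lem:limit}, and part (ii) from Lemma~\ref{lem:unique}. \qed

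\subsection{Proof of Theorem~\ref{thm:bounds} (Insensitive Bounds).}
Take any subsequence along which Theorem~\ref{thm:limit}(i) gives a limit $Y$. Then $Y(0)$ has all moments. Since $A\rho=\one$, the quantity $\epsilon\E[\sum_r\kappa_r\overline N_r]$ converges to $\E[\one\cdot Y(0)]$ along the subsequence. Apply It\^o's formula to $\frac12Y^\top GY$. Stationarity and $Y\cdot dJ=0$ give
\begin{equation}\label{eq:mean}
\E[\one\cdot Y(0)]=\tr(G^{-1}\Sigma)+\E[Y(0)\cdot b(Y(0))].
\end{equation}
The theorem follows from $\kappa_{\min}G\preceq\Sigma\preceq\kappa_{\max}G$ and $\kappa_{\min}\gamma\le b\le\kappa_{\max}\gamma$. \qed

\section{Proofs of Theorems~\ref{thm:criterion} and \ref{thm:large}.}\label{sec:sens}
In this section all weights equal $1$, and the arrival rates and mean file sizes are fixed.

\subsection{The stationary equation.}
A mixture of two exponentials with a given mean can have any second moment larger than that of the exponential distribution. So for each $\sigma\in(0,\infty)^R$ we can choose such mixtures, with the prescribed means, for which $(\frac12\lambda_r\E[\mathsf F_r^2])_r$ is a positive multiple of $\sigma$.

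Let $(Y,I,M)$ be the corresponding limit in Theorem~\ref{thm:limit}. Let $\pi^\sigma$ be the distribution of $Y(0)$, and put
\[
\nu^\sigma_\ell(\cdot)=\E\int_0^11_{\{Y(t)\in\,\cdot\,\}}\,dI_\ell(t),\qquad \Omega^\sigma=(A\diag(\sigma)A^\top)^{-1}.
\]
Taking expectations in \eqref{eq:sde} shows that each $\nu_\ell^\sigma$ is a probability measure. By the definition of $I$,
\begin{equation}\label{eq:nu}
y_\ell\,\nu_\ell^\sigma=y_\ell\gamma_\ell\,\pi^\sigma .
\end{equation}
It\^o's formula for test functions in $C_c^\infty(\R^L)$ shows that $(\Omega,\pi,\nu)=(\Omega^\sigma,\pi^\sigma,\nu^\sigma)$ satisfies
\begin{equation}\label{eq:bar}
\dv(\Omega\cF)=0\ \text{ on }\R^L,\qquad\text{where }\cF=\nabla\pi+\one\pi-\nu,
\end{equation}
in the sense of distributions. The positive multiple above does not affect this equation.

Call $(\Omega,\pi,\nu)$ a \emph{limit triple} if, along some sequence of vectors $\sigma$, we have $\Omega^\sigma\to\Omega$, $\pi^\sigma\to\pi$ weakly and $\nu^\sigma\to\nu$ vaguely. The $\pi^\sigma$ are tight by \eqref{eq:mean} and \eqref{eq:gammabound}. So every limit of matrices $\Omega^\sigma$ belongs to a limit triple. Limit triples satisfy \eqref{eq:bar}, and a limit of limit triples is again a limit triple.

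\begin{lemma}[One Fast Direction]\label{lem:fast}
If a limit triple has $\Omega=ww^\top$ with $w\ne0$, then $w\cdot\cF=0$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:bar} says that the derivative of $w\cdot\cF$ in direction $w$ is zero. So for $\phi\in C_c^\infty(\R^L)$, the value of $w\cdot\cF$ on $\phi(\cdot+tw)$ does not depend on $t$. This value tends to zero as $t\to\infty$, because $\pi$ and the $\nu_\ell$ are finite measures.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion} (Criterion for Insensitivity).}
Clearly (i) implies (ii).

\paragraph{(iii) and (iv) are equivalent.}
Differentiating \eqref{eq:gamma} gives
\[
\partial_j\gamma_\ell=-\tfrac12\tau_{\ell j}-\tfrac12\tr\bigl(K_\ell H_{\cT}^{-1}K_jH_{\cT}^{-1}\bigr).
\]
The last term is symmetric in $\ell$ and $j$. Since $\cO$ is convex, $\gamma$ is a gradient exactly when $\tau$ is symmetric.

\paragraph{(ii) implies (iii).}
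The map $y\mapsto\diag(\rho)A^\top y$ is injective. So under (ii), $\pi^\sigma=\pi$ does not depend on $\sigma$. By \eqref{eq:nu}, every limit triple then has $\cF=\nabla\pi+(\one-\gamma)\pi$ on $\cO$.

Choose $L$ routes whose columns form an invertible submatrix $A_0$ of $A$. Put $\sigma_r=1$ on the $i$th of them, $\sigma_r=1/\eta$ on the other $L-1$, and $\sigma_r=\eta$ on all remaining routes. As $\eta\to0$,
\[
\Omega^\sigma\to w_iw_i^\top,\qquad w_i=(A_0^\top)^{-1}e_i,
\]
where $e_i$ is the $i$th unit vector. By Lemma~\ref{lem:fast}, $w_i\cdot(\nabla\pi+(\one-\gamma)\pi)=0$ on $\cO$. The $w_i$ form a basis, and $\pi$ is smooth and positive by Lemma~\ref{lem:unique}. Hence $\gamma=\nabla(\log\pi+\one\cdot y)$.

\paragraph{(iii) implies (i) and the formula for the density.}
Fix any phase-type distributions, and let $\Omega=\Sigma^{-1}$. By Lemma~\ref{lem:unique}, it suffices to construct one stationary solution with the stated density. We do so by adding a barrier at the boundary and then removing it.

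The function $\Psi$ is nondecreasing in each coordinate, so \eqref{eq:gammabound} gives $e^{\Psi(y)}\le C(1+|y|)^{R/2}$. For $\eta\ge0$ we can therefore define probability densities on $\cO$ by
\[
\pi_\eta\propto e^{\Psi-\Upsilon_\eta},\qquad \Upsilon_\eta(y)=\sum_\ell(y_\ell+\eta/y_\ell).
\]
By dominated convergence, $\pi_\eta\to\pi_0$ in $L^1$ and $\int(\eta/y_\ell)\pi_\eta\,dy\to0$ as $\eta\to0$.

For $\eta>0$, consider the diffusion $\Sigma\,dY=\nabla\log\pi_\eta(Y)\,dt+dM$ in $\cO$. Its generator is $\mathcal G\phi=\pi_\eta^{-1}\dv(\pi_\eta\Omega\nabla\phi)$. With $\theta=\max_\ell1/y_\ell$ we have $|\gamma|\le C\theta$, and therefore
\[
\mathcal G\Upsilon_\eta\le C_\eta(1+\theta^3)-c(\eta\theta^2-1)^2 .
\]
The right side is bounded above, and $\Upsilon_\eta$ has compact sublevel sets in $\cO$. So the diffusion does not explode or reach $\partial\cO$. It is symmetric with respect to $\pi_\eta$, so it is stationary when started from $\pi_\eta$.

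Put $I_\ell(t)=\int_0^t(\gamma_\ell(Y)+\eta/Y_\ell^2)\,ds$. These stationary processes satisfy conditions (a), (b) and (d) of Lemma~\ref{lem:limit} as $\eta\to0$. Condition (c) follows from \eqref{eq:gammabound} and $\E[\eta/Y_\ell]\to0$. Any limit point is a stationary solution with density $\pi_0$, which does not depend on $\Sigma$. \qed

\subsection{Proof of Corollary~\ref{cor:generic}.}
A route $r$ that uses at least two critical links is a bridge exactly when $z_r\ne0$ for some $z\in\cT$.

(a) If all critical links are flat, then $\gamma=0$. If there is no bridge, every $z\in\cT$ is supported on routes that use a single critical link. Grouping these routes by link and using (A2), we get $\cT=\bigoplus_\ell\cT_\ell$, with $\cT_\ell$ as in Claim~\ref{cl:split}. This sum is orthogonal for every $H(y)$, so $\gamma_\ell=\beta_\ell/y_\ell$. In both cases Theorem~\ref{thm:criterion} gives a density proportional to $\prod_\ell y_\ell^{\beta_\ell}e^{-y_\ell}$.

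(b) Let the bridge $r$ use a flat link $j$ and a strictly curved link $\ell$. The vector $z=H(y)_{\cT}^{-1}e_r$ lies in $\cT$, and $z_r>0$ by \eqref{eq:variational}. Therefore
\[
\tau_{\ell j}(y)\ge\frac{a_{jr}}{\rho_r}\,z^\top K_\ell z>0=\tau_{j\ell}(y).
\]

(c) Let a bridge use links $j$ and $\ell$. The difference $\tau_{\ell j}(\one)-\tau_{j\ell}(\one)$ is a rational function of the entries of $K_1,\dots,K_L$. By the computation in (b), it is nonzero when $K_j=0$ and $K_\ell=D_\ell$. Its zero set therefore has measure zero. \qed

\subsection{Proof of Theorem~\ref{thm:large} (Sensitivity of Order $R$).}

\paragraph{The network.}
Put $\beta=(R-7)/4$. The routes are a single route $0$, a group $\cI$ of $R-6$ routes, and a group $\cI'$ of $5$ routes. For a vector, let $\operatorname{avg}$ be the average of its entries, and let $\operatorname{rms}$ be the root mean square of their positive parts. Take $\rho=\one$ and
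\begin{align*}
g_1(\Lambda)&=\Bigl(1-\frac1{8\beta}\Bigr)\Lambda_0+\frac1{8\beta}\operatorname{rms}(\Lambda_{\cI})-1,\\
g_2(\Lambda)&=\frac12\operatorname{avg}(\Lambda_{\cI})+\frac12\operatorname{rms}(\Lambda_{\cI'})-1 .
\end{align*}
All assumptions of Section~\ref{sec:model} hold, including the normalization $a_\ell\cdot\rho=1$.

At $\one\in\R^d$, the function $\operatorname{rms}$ has gradient $\one/d$. Its Hessian is $1/d$ times the orthogonal projection onto the vectors with zero sum. The zero-sum vectors supported on $\cI$ form a subspace of $\cT$ of dimension $4\beta$, and this subspace is the range of $K_1$. On it, $K_1$ and $D_1$ act as the scalar $1/(8\beta|\cI|)$, $D_2$ acts as $1/(2|\cI|)$, and $K_2$ vanishes. Likewise, the range of $K_2$ is a $4$-dimensional subspace of $\cT$. On it, $K_2$ and $D_2$ act as $1/10$, and $K_1$ and $D_1$ vanish. Hence
\begin{equation}\label{eq:example}
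\gamma_1(y)=\frac{\beta}{y_1+2\beta y_2},\qquad\gamma_2(y)=\frac1{y_2}.
\end{equation}

The idea is as follows. If $Y_2$ moves fast, then $Y_1$ feels only the average of $\gamma_1$, which is at most $1/2$. If $Y_2$ moves slowly, it stays below $1/2$ long enough for $Y_1$ to climb to order $\beta$.

\paragraph{Limit triples.}
By \eqref{eq:nu}, $y_2\nu_2^\sigma=\pi^\sigma$. So every limit triple satisfies $y_2\nu_2=\pi$, and in particular $\pi(y_2=0)=0$. It also satisfies $\nu_1=\gamma_1\pi$ on $\cO$. Define
\[
\mu(\pi)=3+\int\frac{\beta y_1}{y_1+2\beta y_2}\,d\pi .
\]
By \eqref{eq:mean} and \eqref{eq:example}, $\mu(\pi^\sigma)$ is the limit of $\epsilon\E[\sum_r\overline N_r]$ for the distributions attached to $\sigma$. The integrand is bounded, and it is continuous away from the origin. So $\mu(\pi^\sigma)\to\mu(\pi)$ along any sequence that defines a limit triple. By Fatou's lemma, if $(Y_1,Y_2)$ has distribution $\pi$, then
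\begin{equation}\label{eq:fatou}
\E[Y_1+Y_2]\le\mu(\pi).
\end{equation}
It suffices to find one limit triple with $\mu(\pi)<5$ and one with $\mu(\pi)>R/125$.

Route $0$ uses only link $1$, and the routes in $\cI'$ use only link $2$. Letting $\sigma_r\to0$ on $\cI$, we obtain limit triples in which $\Omega$ is any positive diagonal matrix. Further limits give $\Omega=\diag(0,1)$ and $\Omega=\diag(1,0)$.

\paragraph{Link 2 is fast.}
Let $\Omega=\diag(0,1)$. By Lemma~\ref{lem:fast}, $\partial_2\pi=(1/y_2-1)\pi$ on the half-plane $\{y_2>0\}$, which carries $\pi$. Hence $Y_2$ is independent of $Y_1$ and has density $y_2e^{-y_2}$. So $\E Y_2=2$ and $\E[1/Y_2]=1$. By \eqref{eq:fatou},
\[
\mu(\pi)\le3+\E\Bigl[\frac{Y_1}{2Y_2}\Bigr]=3+\frac{\E Y_1}2\le3+\frac{\mu(\pi)-2}2 .
\]
Thus $\mu(\pi)\le4$.

\paragraph{Link 2 is slow.}
First let $\Omega=\diag(1,\eta)$ with $\eta>0$. Test \eqref{eq:bar} against functions of $y_2$ alone. This is justified by a cutoff in $y_1$, since all the measures are finite. For the $y_2$-marginals $\bar\pi$ and $\bar\nu_2$, it shows that $\bar\pi'+\bar\pi-\bar\nu_2$ is constant. The constant is zero, as in Lemma~\ref{lem:fast}. Since $y_2\bar\nu_2=\bar\pi$, the variable $Y_2$ again has density $y_2e^{-y_2}$.

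Now let $\eta\to0$ along a subsequence. We obtain a limit triple with this marginal and with $\Omega=\diag(1,0)$. By Lemma~\ref{lem:fast}, $\partial_1\pi=\nu_1-\pi$ on $\R^2$. The right side is a finite signed measure, so $Y_1$ has a bounded density and $\pi(\cO)=1$. On $\cO$ we have $\partial_1\pi=(\gamma_1-1)\pi$. So the conditional density of $Y_1$ given $Y_2$ is proportional to $(y_1+2\beta Y_2)^\beta e^{-y_1}$.

In other words, given $Y_2$, the variable $Y_1+2\beta Y_2$ is a gamma variable of shape $\beta+1$ conditioned to exceed $2\beta Y_2$. Its conditional mean is at least $\beta$. Since $Y_1\ge0$,
\[
\E Y_1\ge2\beta\,\E\bigl[(\tfrac12-Y_2)^+\bigr]=2\beta\Bigl(\frac52e^{-1/2}-\frac32\Bigr)>0.032\,\beta=\frac{R-7}{125}.
\]
By \eqref{eq:fatou}, $\mu(\pi)>2+(R-7)/125>R/125$. \qed

\section{Conclusions and future work.}\label{sec:concl}
For phase-type file sizes and constraints satisfying (A1)--(A3), we determined exactly when proportional fairness is insensitive in heavy traffic. The fluctuations of order $\epsilon^{-1/2}$ bounded in \cite{WMSY} cost no capacity on a flat link. On a curved link they create a drift. Insensitivity survives only if this drift is a gradient, which is exceptional once a bridge joins two bottlenecks. The insensitive bounds of \cite{WMSY} persist with geometric constants. Even for equal weights, however, such upper and lower bounds must differ by a factor of order $R$ on some networks.

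Three questions remain open here. For unequal weights we identified the equation satisfied by every limit point, but did not prove that its stationary solution is unique. Our proofs use a finite number of phases, and we expect the equal-weight results to hold for all file sizes with finite variance. Finally, without (A3) the multipliers are not unique, and the curvature field needs a different definition.

\end{document}
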